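# Proximal algorithm with degenerate quasidistances for multiobjective quasiconvex minimization in Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz, Rocha, Oliveira and Gregório proved that the accumulation points of their proximal algorithm for locally Lipschitz quasiconvex objectives are Pareto-Clarke critical when the quasidistance satisfies $\alpha d\le q\le\beta d$, where $d$ is the Riemannian distance. We remove the lower bound and study the convergence of the whole sequence. Suppose that the iterates are bounded and minimize the subproblems up to relative and summable errors. Then they converge if the manifold has dimension at most two. They also converge in every dimension if the singular set of $q$, where round trips can be arbitrarily cheap per unit length, has zero one-dimensional Hausdorff measure. The sequence has finite length when its limit is not singular. For convex objectives and weights bounded away from zero, an inexact first-order condition can replace minimization. Convergence can fail in $\mathbb R^n$ for every $n\ge3$, even with exact steps, one convex objective and a singular set contained in a segment.

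**Mathematics Subject Classification.** 90C26, 90C29.

**Keywords.** Proximal point algorithm, multiobjective minimization, quasiconvex functions, Riemannian manifolds, quasidistances, finite length.

## 1. Introduction

The proximal point method goes back to Martinet [10] and Rockafellar [15]. Bonnel *et al.* [5] extended it to convex vector optimization. For quasiconvex objectives on Hadamard manifolds, Papa Quiroz *et al.* [12] proved convergence of the whole sequence when the regularization is the squared Riemannian distance. Results for general locally Lipschitz objectives can be found in [2, 3].

In behavioral models the regularization is a cost of change, which need not be symmetric. Moreno *et al.* [11] therefore used a quasidistance, and obtained convergence for one objective under the Kurdyka-Łojasiewicz property. Rocha *et al.* [14] treated accumulation points for several convex objectives. The closest work to ours is that of Papa Quiroz, Rocha, Oliveira and Gregório [13], on complete Riemannian manifolds. Assuming
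$$\alpha\,d(x,y)\le q(x,y)\le\beta\,d(x,y),\qquad \alpha,\beta>0,\tag{1}$$
they show that accumulation points are Pareto-Clarke critical for quasiconvex objectives (Theorem 1), and Pareto efficient for a convex variant of the algorithm (Theorem 2). They ask which conditions on the quasidistance, the manifold and the objectives make the whole sequence converge.

Another approach to convergence uses self-contracted curves. Bounded ones have finite length in Euclidean spaces [6, 9], complete Riemannian manifolds [7] and finite dimensional normed spaces [16]. This applies to the classical proximal method [6]. A step taken with a quasidistance, however, can increase the distance to later iterates, so these results do not apply to it.

The lower bound in (1) excludes basic costs such as $q(y,x)=\sum_i(y_i-x_i)^+$, for which acquiring a good is costly and giving it up is free. Our purpose is to analyze the algorithm without that bound. We keep $q\le\beta d$ and associate with $q$ a closed singular set $Z(q)$. This set is empty under (1) and for every asymmetric norm. For locally Lipschitz quasiconvex objectives we prove the following.

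- Accumulation points remain Pareto-Clarke critical (Theorem 1).
- Bounded sequences of approximate minimizers of the subproblems converge if $\dim M\le2$ or if $\mathcal H^1(Z(q))=0$. They have finite length if the limit is outside $Z(q)$. The same holds for the convex algorithm of [13] when its subgradient tolerances satisfy $\sum\sqrt{\varepsilon_k}<\infty$ (Theorem 2).
- In each dimension $n\ge3$, exact iterates can diverge although $Z(q)$ lies in a segment (Theorem 3).

No curvature or Kurdyka-Łojasiewicz assumption is used. For objectives that are only quasiconvex, the first-order conditions of [13] do not by themselves imply convergence, even when $q=d$ (Example 3). This is why we use approximate minimization in that case.

Section 2 fixes notation, and Section 3 introduces the singular set. Section 4 proves the estimates for nested convex sets on which the analysis rests. Section 5 contains the algorithm and the convergence theorems, and Section 6 the counterexamples. Sections 7 and 8 give an application and conclusions.

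## 2. Riemannian geometry and subdifferential tools

Throughout, $M$ is a connected, complete, finite dimensional Riemannian manifold, and $\mathcal H^1$ is one-dimensional Hausdorff measure. A set is *totally convex* if it contains every geodesic segment whose ends belong to it. The normal cone $\mathcal N_\Omega(x)$ of such a set consists of the $p\in T_xM$ with $\langle p,\gamma'(0)\rangle\le0$ for every geodesic $\gamma$ from $x$ to a point of $\Omega$.

We write $\preceq$ for the componentwise order of $\mathbb R^m$. A map $F:M\to\mathbb R^m$ is *(quasi)convex* if each $F_i$ is (quasi)convex along every geodesic. The sets $\{F\preceq t\}$ are then totally convex.

For a locally Lipschitz function $f$, the Clarke derivative $f^\circ(x,v)$ is upper semicontinuous on $TM$, and
$$\partial^\circ f(x)=\{g:\langle g,v\rangle\le f^\circ(x,v)\text{ for all }v\}.$$
The $\varepsilon$-Clarke subdifferential of [13] adds $\varepsilon$ to the right side. By homogeneity in $v$, it equals $\partial^\circ f(x)$. For convex $f$, the set $\partial_\varepsilon f(x)$ consists of the $g$ with $f(\exp_xv)\ge f(x)+\langle g,v\rangle-\varepsilon$ for all $v$.

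A point $x$ is *Pareto-Clarke critical* if no $v$ satisfies $F_i^\circ(x,v)<0$ for all $i$. It is *Pareto efficient* if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. Efficient points are critical.

## 3. Quasidistances on Riemannian manifolds

A *quasidistance* is a function $q:M\times M\to\mathbb R_+$ that satisfies the triangle inequality, and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. We read $q(y,x)$ as the cost of moving from $x$ to $y$. We always assume

**(H1)** $q\le\beta d$ for some $\beta>0$.

Then $q$ is $\beta$-Lipschitz in each variable. A *chain* $y_0,\dots,y_s$ has *length* $\sum d(y_{i+1},y_i)$ and *cost* $\sum q(y_{i+1},y_i)$. It is *closed* if $y_s=y_0$.

**Definition 1.** A point is *regular* for $q$ if there are a neighborhood $U$ of it and $\alpha>0$ such that every closed chain in $U$ costs at least $\alpha$ times its length. The remaining points form the closed *singular set* $Z(q)$.

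**Example 1.** On $\mathbb R^n$ let $q(y,x)=P(y-x)$, where $P$ is an asymmetric norm. This means that $P\ge0$ is sublinear and $P(v)+P(-v)>0$ for $v\ne0$. Then $P$ is the support function of a convex body with nonempty interior, so $P(v)\ge\langle\xi,v\rangle+\alpha\|v\|$ for some $\xi$ and some $\alpha>0$. The linear terms cancel along a closed chain. Hence $Z(q)=\emptyset$, although $P$ may vanish on an open cone.

**Example 2.** On any $M$, let $q(y,x)=d(x,y)+\phi(y)-\phi(x)$ with $\phi$ 1-Lipschitz. The cost of a closed chain equals its length, so $Z(q)=\emptyset$. For $\phi=d(\cdot,o)$, moving toward $o$ along a minimizing geodesic is free.

**Lemma 1.** *Let $K$ be compact and disjoint from $Z(q)$. There is $C$ such that every chain in $K$ of cost $Q$ has length at most $C(1+Q)$.*

*Proof.* By compactness there are $r,\alpha>0$ such that the inequality of Definition 1 holds in every ball $B(x,r)$ with $x\in K$. There is also $\gamma>0$ such that $q(x,y)+q(y,x)>2\gamma$ whenever $x,y\in K$ and $d(x,y)\ge r$. Partition $K$ into $J$ sets of diameter at most $\gamma/\beta$.

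Consider a chain of cost at most $\gamma$ whose ends lie in the same set. Closing it gives a chain of cost at most $2\gamma$. By the triangle inequality, it stays within distance $r$ of its first point. Its length is therefore at most $2\gamma/\alpha$.

Any chain of cost at most $\gamma$ splits into at most $J$ such chains joined by single steps: each time, continue until the last visit to the set containing the current point. So its length is at most $J(2\gamma/\alpha+\operatorname{diam}K)$. Finally, a chain of cost $Q$ splits into at most $1+Q/\gamma$ chains of cost at most $\gamma$, joined by single steps. □

## 4. Nested convex sets

We first prove two statements about matrices. In their application, $a_{ij}$ measures how far the $j$th iterate lies beyond a hyperplane supporting the $i$th sublevel set.

**Definition 2.** An $N\times N$ matrix $a$ is *$n$-admissible*, with points $\theta_1,\dots,\theta_N\in\mathbb R^n$, if
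$$a_{ij}=\langle p_i,\theta_j\rangle+u_j-v_i$$
for some $u_j,v_i\in\mathbb R$ and $\|p_i\|\le1$, and if $a_{ii}\ge0$ and $a_{ij}\le0$ for $i<j$. We put $L=\sum_j\|\theta_{j+1}-\theta_j\|$ and $R=\max_{i,j}a_{ij}$.

The integral used in the next proof is a variant of the mean width used by Manselli and Pucci [9].

**Lemma 2.** *For every $n\ge0$ and $\epsilon>0$ there is $C(n,\epsilon)\ge1$ such that every $n$-admissible matrix satisfies*
$$\operatorname{tr}a\le\epsilon L+C(n,\epsilon)R.$$

*Proof.* We use induction on $n$. For $n=0$, we have $\operatorname{tr}a=a_{N1}+\sum_{i<N}a_{i,i+1}\le R$.

Let $n\ge1$, $C'=C(n-1,\epsilon/2)$ and $\delta=\min\{1,\epsilon/(8C')\}$. For an interval $I$ of indices, let $\operatorname{tr}_I$, $L_I$ and $R_I$ refer to the submatrix on $I\times I$. Call $I$ *thin* if the $p_i$, $i\in I$, lie within distance $\delta$ of an affine hyperplane.

*Thin intervals.* If $I$ is thin, write $p_i=p_i'+(c+s_i)\nu$ with $\|\nu\|=1$, $p_i'\perp\nu$ and $|s_i|\le\delta$. Let $\ell_j=\sum_{k<j}\|\theta_{k+1}-\theta_k\|$ and
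$$a'_{ij}=a_{ij}-s_i\langle\nu,\theta_j-\theta_i\rangle-\delta(\ell_j-\ell_i),\qquad i,j\in I.$$
Then $a'_{ii}=a_{ii}$, $a'_{ij}\le a_{ij}$ for $i<j$, and all entries of $a'$ are at most $R_I+2\delta L_I$. The matrix $a'$ is $(n-1)$-admissible, with vectors $p_i'$ and with the projections of the $\theta_j$ onto $\nu^\perp$ as points. Thus
$$\operatorname{tr}_I\le(\epsilon/2+2\delta C')L_I+C'R_I.$$

Partition $\{1,\dots,N\}$ from left to right, ending each interval as soon as it ceases to be thin. Only the last interval can be thin, and each interval is thin after its last index is removed. Consequently
$$\operatorname{tr}a\le(\epsilon/2+2\delta C')L+2C'\sum_IR_I.$$
It now suffices to prove $\sum_IR_I\le\delta L+C''R$ with $C''=C''(n,\delta)$. The last interval contributes at most $R$. Those with $R_I\le\delta L_I$ contribute at most $\delta L$.

*The remaining intervals.* On $P=\operatorname{conv}\{p_1,\dots,p_N\}$ define
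$$V(p)=\min\Big\{\sum t_iv_i:\ t_i\ge0,\ \sum t_i=1,\ \sum t_ip_i=p\Big\}.$$
Put $A_j(p)=\langle p,\theta_j\rangle+u_j$ and $G_k=\max\{V,A_k,\dots,A_N\}$, with $G_{N+1}=V$. The functions $G_k$ are convex and decrease with $k$. Moreover $G_1\le V+R$, and $G_{l+1}(p_i)\le v_i$ for $i\le l$.

Let $I=[k,l]$ be an interval of the partition that is not thin and has $R_I>\delta L_I$. Choose $r,s\in I$ with $a_{rs}=R_I$. For $i\in I$,
$$a_{is}=a_{ii}+(a_{rs}-a_{ri})+\langle p_i-p_r,\theta_s-\theta_i\rangle\ge-2L_I.$$
The concave function $A_s-G_{l+1}$ is at least $a_{is}$ at $p_i$. Hence it is at least $R_I$ at $p_r$, and at least $-2L_I$ on $P_I=\operatorname{conv}\{p_i:i\in I\}$. With $t=\delta/8$ we obtain
$$G_k-G_{l+1}\ge A_s-G_{l+1}\ge R_I/2\quad\text{on }(1-t)p_r+tP_I.$$
Since $I$ is not thin, we can select $n+1$ of its vectors $p_i$, each at distance more than $\delta$ from the affine hull of the preceding ones. So $\operatorname{vol}P_I\ge\delta^n/n!$, and
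$$\int_P(G_k-G_{l+1})\ge\frac{(t\delta)^n}{2\,n!}R_I.$$
The left sides add up to at most $\int_P(G_1-V)\le2^nR$. This completes the proof. □

For $n=1$ we need an estimate that does not involve $L$. We use the one-dimensional case of a theorem of Jones [8], in rescaled form.

**Jones's theorem.** *Given $D,c>0$ there is an integer $J$ with the following property. For every $D$-Lipschitz real function $f$ on a compact interval of length at most $D$, there are at most $J$ subsets on each of which $|y-y'|\le J|f(y)-f(y')|$, and the image of the rest of the interval has outer measure at most $c$.*

**Lemma 3.** *Given $\Lambda\ge1$ and $c>0$ there is $R_0>0$ with the following property. Let $a$ be 1-admissible with points in $[-1,1]$. Suppose that $\mu_1,\dots,\mu_N>0$ have sum $\mu\ge c$ and that*
$$\mu[i,j]:=\sum_{k=i}^j\mu_k\le\Lambda\big(|\theta_j-\theta_i|+a_{ji}^+\big)\qquad(i\le j).\tag{2}$$
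*Then $R\ge R_0$.*

*Proof.* We may assume $R\le1$, so that $\mu\le3\Lambda$. Set $i_1=1$. Given $i_r\le N$, let $j_r$ be the largest $j\ge i_r$ with $\mu[i_r,j]\le2\Lambda a_{j,i_r}$, and put $i_{r+1}=j_r+1$. The index $j=i_r$ qualifies by (2). Write $T_r=\sum_{k<i_r}\mu_k$ and $\vartheta_r=\theta_{i_r}$. Then
$$T_{r+1}-T_r\le2\Lambda a_{j_r,i_r},\qquad 0<T_s-T_r\le2\Lambda|\vartheta_s-\vartheta_r|\quad(r<s).\tag{3}$$
For the second inequality, maximality of $j_r$ gives $\Lambda a^+_{i_s,i_r}\le\mu[i_r,i_s]/2$, and we apply (2).

By (3), there is a $2\Lambda$-Lipschitz function on $[-1,1]$ with value $T_r$ at each $\vartheta_r$. Cut its domain at each $\vartheta_r$ and insert an interval $D_r$ of length $2(T_{r+1}-T_r)$. On $D_r$, let the function rise to $T_{r+1}$ and return to $T_r$ with slopes $\pm1$. This gives a $2\Lambda$-Lipschitz function $f$ on an interval of length at most $8\Lambda$.

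Apply Jones's theorem with $8\Lambda$ and $c/2$. The indices $r$ for which $D_r$ meets none of the subsets satisfy $\sum(T_{r+1}-T_r)\le\mu/2$. So one subset contains points $y_r\in D_r$, $r\in S$, where
$$\sum_{r\in S}(T_{r+1}-T_r)\ge\frac{\mu}{2J}.$$
The values $f(y_r)\in[T_r,T_{r+1}]$ are nondecreasing in $r$, and $|\vartheta_s-\vartheta_r|\le|y_s-y_r|\le J|f(y_s)-f(y_r)|$. Hence $(\vartheta_r)_{r\in S}$ has length at most $J\mu$.

The matrix $(a_{j_r,i_s})_{r,s\in S}$ is 1-admissible with these points, since $j_r<i_s$ for $r<s$. By (3), its trace is at least $\mu/(4\Lambda J)$. Lemma 2 with $\epsilon=1/(8\Lambda J^2)$ gives $C(1,\epsilon)R\ge c/(8\Lambda J)$. □

In the rest of this section, $\Omega_0\supset\Omega_1\supset\cdots$ are closed totally convex subsets of $M$, and $\{x^k\}$ is any bounded sequence with $x^k\in\Omega_k$. We put $n=\dim M$ and
$$\rho_k=d(x^k,\Omega_{k+1}).$$
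The accumulation points belong to every $\Omega_k$, and the distance from $x^k$ to the set of these points tends to zero. Hence $\rho_k\to0$.

**Lemma 4.** *Apart from finitely many indices, $\{k:\rho_k>0\}$ splits into finitely many infinite classes with the following properties. The points $x^k$ of a class have bounded coordinates $(\theta_k,u_k)\in\mathbb R^{n-1}\times\mathbb R$ in one bi-Lipschitz chart, with $\|\theta_k\|\le1$. There are vectors $\|p_i\|\le1$ such that*
$$a_{ij}:=u_j-u_i+\langle p_i,\theta_j-\theta_i\rangle+\rho_i/2\tag{4}$$
*is nonpositive for $i<j$ in the class. Moreover, within each class, $\sup_{i,j\ge N}a_{ij}\to0$ as $N\to\infty$.*

*Proof.* Let $\pi_k$ be a point of $\Omega_{k+1}$ nearest to $x^k$, and write $x^k=\exp_{\pi_k}(\rho_k\nu_k)$ with $\|\nu_k\|=1$. Put $\psi_k(y)=\langle\nu_k,\exp_{\pi_k}^{-1}y\rangle$ on a normal ball about $\pi_k$. Convexity and the first variation formula give $\psi_k\le0$ on the part of $\Omega_{k+1}$ in this ball. Also $\psi_k(x^k)=\rho_k$ for large $k$.

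The pairs $(\pi_k,\nu_k)$ lie in a compact subset of the unit tangent bundle. Fix $(\pi,\nu)$ in that set, and take normal coordinates $(\theta,s)$ at $\pi$ with $s(y)=\langle\nu,\exp_\pi^{-1}y\rangle$. Fix a small box $\|\theta\|,|s|\le r$, with $r\le1/2$.

If $(\pi_k,\nu_k)$ is close enough to $(\pi,\nu)$, then $\psi_k$ is $C^2$-close to $s$ on the box. Thus $0<\partial_s\psi_k\le2$ there, and the zero set of $\psi_k$ is a graph $s=g_k(\theta)$ over $\|\theta\|\le r$, with $\|\nabla g_k\|\le1/2$ and $\|\nabla^2g_k\|\le1$. For large $k$, the point $x^k$ is also in the box. Finitely many such neighborhoods of pairs $(\pi,\nu)$ cover the compact set. They define the classes, and we discard the finite ones.

Set $u=s-\|\theta\|^2/2$. The function $G_i(\theta)=g_i(\theta)-\|\theta\|^2/2$ is concave, and $\|\nabla G_i\|\le1$. For $i<j$ in a class,
$$u_j\le G_i(\theta_j),\qquad u_i\ge G_i(\theta_i)+\rho_i/2.$$
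So $a_{ij}\le0$ with $p_i=-\nabla G_i(\theta_i)$.

Finally, the right side of (4) is Lipschitz in $(\theta_j,u_j)$, uniformly in $i$. It is nonpositive at every accumulation point of the class. The distance from $x^j$ to the set of these points tends to zero along the class, which proves the last assertion. □

**Proposition 1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all indices $k_1<\dots<k_s$,*
$$\sum_{i=1}^s\rho_{k_i}\le\epsilon\sum_{i=1}^{s-1}d(x^{k_{i+1}},x^{k_i})+C_\epsilon.$$

*Proof.* Restrict (4) to the selected indices of one class. The resulting matrix is $(n-1)$-admissible, has uniformly bounded entries, and has diagonal $\rho_k/2$. Its $L$ is at most a fixed multiple of the length of the chain $x^{k_1},\dots,x^{k_s}$. Apply Lemma 2 with a sufficiently small parameter and add over the classes. □

## 5. The algorithm

Consider the problem $\min\{F(x):x\in M\}$ under (H1) and

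**(H2)** $F:M\to\mathbb R^m$ is quasiconvex and locally Lipschitz.

Choose $x^0\in M$, weights $z^k\in\mathbb R^m_+$ with $\|z^k\|=1$, parameters $0<\lambda_k\le\bar\lambda$, and tolerances $b_k\ge0$ with $\sum b_k<\infty$. Write
$$\Omega_k=\{x:F(x)\preceq F(x^k)\},\qquad h_k=\langle F(\cdot),z^k\rangle,\qquad q_k=q(x^{k+1},x^k).$$
The algorithm chooses $x^{k+1}\in\Omega_k$ by one of the following rules, fixed throughout the run.

**Rule M (minimization).** For a fixed $\sigma\in[0,1)$ and all $y\in\Omega_k$,
$$h_k(x^{k+1})+\lambda_kq_k^2\le h_k(y)+\lambda_kq^2(y,x^k)+\lambda_k(\sigma q_k^2+b_k^2).\tag{5}$$

**Rule I (inclusion).** For fixed $\bar c,\eta>0$,
$$e^{k+1}\in\partial^\circ h_k(x^{k+1})+\lambda_k\partial^\circ\big(q^2(\cdot,x^k)\big)(x^{k+1})+\mathcal N_{\Omega_k}(x^{k+1}),\tag{6}$$
$$q_k^2\le\bar c\,\|F(x^{k+1})-F(x^k)\|,\qquad\|e^{k+1}\|\le\eta q_k+b_k.\tag{7}$$

**Rule C (convex inclusion).** Here $F$ is convex and $z_i^k\ge\zeta>0$ for all $i,k$. We require (6) and (7), with $\partial_{\varepsilon_k}h_k$ in place of $\partial^\circ h_k$, where $\varepsilon_k\to0$.

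Rules I and C contain the two algorithms of [13], with either of their error criteria. Exact minimizers of the subproblems satisfy Rule M, and they are the iterates constructed in [13, Proposition 4]. If $\Omega_0$ is bounded, as assumed there, such minimizers exist and every run is bounded. We omit stopping tests and consider infinite runs.

**Theorem 1.** *Assume (H1) and (H2). Under each of the three rules, every accumulation point of $\{x^k\}$ is Pareto-Clarke critical. Under Rule C it is Pareto efficient.*

*Proof.* Let $x^*$ be an accumulation point. Then $F(x^k)$ decreases to $F(x^*)$. Note also that $\sum_iz_i^k\ge1$.

*Rule M.* If $x^*$ is not critical, there are a unit vector $v$ and $c>0$ such that $y_t=\exp_{x^*}(tv)$ satisfies $F_i(y_t)\le F_i(x^*)-ct$ for all $i$ and all small $t>0$. Then $y_t\in\Omega_k$, and (5) gives $ct\le\bar\lambda(q^2(y_t,x^k)+b_k^2)$. Passing to the limit along a subsequence gives $ct\le\bar\lambda\beta^2t^2$, which is false for small $t$.

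Under the other two rules, (7) gives $q_k\to0$. Let $g^{k+1}$ and $p^{k+1}$ be the first and last terms in (6). Clarke subgradients of $q^2(\cdot,x^k)$ at $x^{k+1}$ have norm at most $2\beta q_k$. Hence
$$\|g^{k+1}+p^{k+1}\|\le(\eta+2\beta\bar\lambda)q_k+b_k\longrightarrow0.\tag{8}$$

*Rule I.* If $x^*$ is not critical, upper semicontinuity gives $c>0$ and a continuous unit vector field $V$ near $x^*$ with $F_i^\circ(x,V(x))\le-c$ for all $i$. When $x^{k+1}$ is near $x^*$, a short geodesic from it in the direction $V$ stays in $\Omega_k$. So $\langle p^{k+1},V\rangle\le0$, while $\langle g^{k+1},V\rangle\le-c$. This contradicts (8).

*Rule C.* For $y\in\Omega_k$, apply the definitions of $\partial_{\varepsilon_k}$ and of the normal cone to a minimizing geodesic from $x^{k+1}$ to $y$. This gives
$$h_k(x^{k+1})-h_k(y)\le\|g^{k+1}+p^{k+1}\|\,d(x^{k+1},y)+\varepsilon_k.\tag{9}$$
If $F(y)\preceq F(x^*)$, the left side is at least $\zeta\|F(x^*)-F(y)\|$. The right side tends to zero along a subsequence. Thus $F(y)=F(x^*)$. □

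**Proposition 2.** *Assume (H1) and (H2). Under Rule M, or under Rule C with $\sum\sqrt{\varepsilon_k}<\infty$, there are $\kappa>0$ and a summable sequence $\omega_k\ge0$ such that*
$$q_k\le\tfrac12q_{k-1}+\kappa\rho_k+\omega_k\qquad(k\ge1),\tag{10}$$
*where $\rho_k=d(x^k,\Omega_{k+1})$.*

*Proof.* Let $y$ be a point of $\Omega_{k+1}$ nearest to $x^k$. Under Rule M we have $h_k(y)\le h_k(x^{k+1})$, so (5) gives $(1-\sigma)q_k^2\le\beta^2\rho_k^2+b_k^2$. This implies (10).

Under Rule C,
$$h_{k-1}(x^k)-h_{k-1}(y)\ge\zeta\|F(x^k)-F(x^{k+1})\|\ge\zeta q_k^2/\bar c.$$
By (8) and (9) at step $k-1$, there is a constant $C$ with $q_k^2\le C(q_{k-1}+b_{k-1})\rho_k+C\varepsilon_{k-1}$. As in [1], we take square roots and use the arithmetic-geometric mean inequality:
$$q_k\le\tfrac12(q_{k-1}+b_{k-1})+\tfrac C2\rho_k+\sqrt{C\varepsilon_{k-1}}.\qquad□$$

**Theorem 2.** *Assume (H1) and (H2). Let $\{x^k\}$ be a bounded sequence generated by Rule M, or by Rule C with $\sum\sqrt{\varepsilon_k}<\infty$. Suppose that at least one of the following holds:*

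*(i) $\dim M\le2$;*

*(ii) $\mathcal H^1(Z(q))=0$.*

*Then $\{x^k\}$ converges to a Pareto-Clarke critical point $x^*$, which is Pareto efficient under Rule C. If $x^*\notin Z(q)$, then $\sum_kd(x^{k+1},x^k)<\infty$.*

*Proof.* The sets $\Omega_k$ are closed, nested and totally convex, so Section 4 applies. Since $\rho_k\to0$, inequality (10) gives $q_k\to0$.

Suppose there are two distinct accumulation points. Label them so that $q(\bar y,\bar x)=2c>0$, and put $\phi=q(\cdot,\bar x)$. This function is $\beta$-Lipschitz and satisfies
$$\phi(\bar x)=0,\qquad\phi(\bar y)=2c,\qquad\phi(x^{k+1})-\phi(x^k)\le q_k.\tag{11}$$

*Case (i).* We regard the coordinates $\theta_k$ of Lemma 4 as points of $[-1,1]$, taking $\theta_k=0$ in dimension one. Put $\Phi_k=\phi(x^k)+3q_{k-1}$. By (10) and (11),
$$\Phi_{k+1}-\Phi_k\le4(\kappa\rho_k+\omega_k)-q_{k-1}.$$
There are arbitrarily large $N<N'$ with $\Phi_{N'}-\Phi_N\ge c$. For such a pair, let $\Psi_k=\min_{k\le l\le N'}\Phi_l$, and put $\mu_k=\Psi_{k+1}-\Psi_k$ for $N\le k<N'$. The $\mu_k$ are nonnegative and have sum at least $c$. If $\mu_k>0$, then $\Psi_k=\Phi_k$, and hence
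$$\mu_k+q_{k-1}\le4(\kappa\rho_k+\omega_k).\tag{12}$$

For large $N$, it follows that the indices with $\rho_k\le\omega_k$ contribute at most $c/2$ to $\sum\mu_k$. So one class of Lemma 4 contains a set $E\subset[N,N')$ on which $\mu_k>0$ and $\rho_k>\omega_k$, and for which $\sum_{k\in E}\mu_k\ge c_0$. Here $c_0>0$ does not depend on $N$ or $N'$. For $i\le j$ in $E$, (12) gives
$$\sum_{k\in E,\ i\le k\le j}\mu_k\le\Phi_j-\Phi_i+\mu_j\le\beta d(x^i,x^j)+12(\kappa+1)\rho_j.\tag{13}$$
Lemma 4 gives $u_j-u_i\le|\theta_j-\theta_i|$. Using (4) for $a_{ji}$, we obtain
$$|u_j-u_i|+\rho_j/2\le u_i-u_j+2|\theta_j-\theta_i|+\rho_j/2\le a_{ji}+3|\theta_j-\theta_i|.$$
The chart is bi-Lipschitz, so (13) implies (2) on $E$, with $\Lambda$ independent of $N$ and $N'$. Lemma 3 gives $\max_{i,j\in E}a_{ij}\ge R_0>0$. For large $N$ this contradicts the last assertion of Lemma 4.

*Case (ii).* Let $K$ be a compact set containing the sequence. The set $\phi(K\cap Z(q))$ is compact and has measure zero. Choose $0<A<B<2c$ such that $[A,B]$ avoids it. Then Lemma 1 applies to $K'=K\cap\phi^{-1}([A,B])$.

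The values $\phi(x^k)$ pass from below $A$ to above $B$ infinitely often, and their upward increments tend to zero. Hence there are successive disjoint intervals of indices $I_r=[k_r,l_r]$ on which $x^k\in K'$ and
$$Q_r:=\sum_{k=k_r}^{l_r-1}q_k\ge\frac{B-A}2.$$
Summing (10) gives $Q_r\le q_{k_r-1}+2\sum_{k\in I_r}(\kappa\rho_k+\omega_k)$. After discarding finitely many intervals, we therefore have
$$Q_r\le4\kappa\sum_{k\in I_r}\rho_k.$$
By Lemma 1 and the lower bound on $Q_r$, the chain indexed by $I_1\cup\dots\cup I_s$ has length at most
$$\sum_{r\le s}\big(C(1+Q_r)+\operatorname{diam}K\big)\le C'\sum_{r\le s}Q_r,$$
with $C'$ independent of $s$. Proposition 1 with $\epsilon=1/(8\kappa C')$ now gives $\sum_{r\le s}Q_r\le8\kappa C_\epsilon$ for every $s$. This contradicts the lower bound on $Q_r$.

In both cases the sequence converges, and Theorem 1 applies to its limit $x^*$.

*Finite length.* Suppose $x^*\notin Z(q)$. Take $U$ and $\alpha$ from Definition 1, and $k_0\ge1$ with $x^k\in U$ for $k\ge k_0$. Let $L_N$ be the length of the chain $x^{k_0},\dots,x^N$. Closing this chain, and then using (10) and Proposition 1, we get
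$$\alpha L_N\le\sum_{k=k_0}^{N-1}q_k+\beta d(x^N,x^{k_0})\le2\kappa\epsilon L_N+C'_\epsilon,$$
with $C'_\epsilon$ independent of $N$. Take $\epsilon=\alpha/(4\kappa)$. □

**Corollary 1.** *Assume (H2). Suppose that $q$ satisfies (1), or is one of the quasidistances of Examples 1 and 2. Then every bounded run of Rule M, or of Rule C with $\sum\sqrt{\varepsilon_k}<\infty$, has finite length and converges to a Pareto-Clarke critical point.*

*Proof.* In these cases (H1) holds and $Z(q)=\emptyset$. □

## 6. Counterexamples

The next construction uses nested planar convex sets whose successive gaps are not summable. This idea is due to Bolte, Daniilidis, Ley and Mazet [4], who used it to show that a convex function can fail the Kurdyka-Łojasiewicz inequality. Our quasidistance turns those gaps into motion in a third direction.

**Theorem 3.** *Let $n\ge3$. There are a coercive, convex, Lipschitz function $f:\mathbb R^n\to\mathbb R_+$, a quasidistance $q\le d$, a nondegenerate segment $\Sigma\supset Z(q)$, and a sequence with*
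$$x^{k+1}\in\operatorname{argmin}\{f+q^2(\cdot,x^k)\},$$
*whose set of accumulation points is $\Sigma$.*

*Proof. A broken curve.* For $j\ge64$ put
$$r_j=j^{-1/3},\qquad\vartheta_j=j^{2/3},\qquad\delta_j=\frac1{48j},\qquad t_j=\sum_{64\le i<j}\delta_i.$$
Then $t_j\to\infty$. Let $e_1,\dots,e_n$ be the standard basis, $\nu_j=(\cos\vartheta_j)e_1+(\sin\vartheta_j)e_2$, and $\Sigma=[-e_3,e_3]$. Define
$$\Gamma(t)=(r_j-t+t_j)\nu_j+(\sin t)e_3\quad(t_j\le t<t_{j+1}),\qquad T_j(y)=t_j+r_j-\langle\nu_j,y\rangle.$$
Call $\Gamma_j=\Gamma([t_j,t_{j+1}))$ the $j$th arc. On it, $T_j(\Gamma(t))=t$ and
$$|t-s|\le\|\Gamma(t)-\Gamma(s)\|\le\sqrt2\,|t-s|.\tag{14}$$
We claim that
$$T_j\ge t_j+4\delta_j\ \text{ on }\Gamma_i\ \ (i>j),\qquad T_{j+1}\ge t_{j+1}\ \text{ on }\Gamma_j.\tag{15}$$
Indeed, $\Delta=\vartheta_i-\vartheta_j\ge j^{-1/3}/2$. If $\Delta\le\pi/2$, then $r_j(1-\cos\Delta)\ge r_j\Delta^2/3\ge4\delta_j$. Otherwise $r_j-r_i\ge\vartheta_j^{-1/2}-(\vartheta_j+1)^{-1/2}\ge4\delta_j$. This proves the first inequality. The second follows from
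$$r_j\cos(\vartheta_{j+1}-\vartheta_j)\le r_j-4\delta_j\le r_{j+1},$$
where the last step uses $j\ge64$. By (15), $\Gamma_j$ is at distance at least $3\delta_j$ from every other arc.

*The objective.* Choose $0<g_j\le\delta_{j+1}^2$ with $g_{j+1}\le\delta_{j+1}g_j/2$. Let $L_j$ be the affine function with $L_j(t_j)=g_j$ and $L_j(t_{j+1})=g_{j+1}$. Its slope is $-\sigma_j$, where $g_j/(2\delta_j)\le\sigma_j\le g_j/\delta_j$. Thus $\sigma_j$ decreases to zero, and $L_j\le0$ on $[t_j+2\delta_j,\infty)$. The function $g$ equal to $L_j$ on each $[t_j,t_{j+1}]$ is convex and strictly decreasing. Set
$$f(y)=\max\Big\{0,\ \|y\|-2,\ \sup_jL_j(T_j(y)),\ \sup_jL_{j+1}(T_j(y))\Big\}.$$
This function is finite, convex, Lipschitz and coercive.

We check that $f(\Gamma(t))=g(t)$. Let $\Gamma(t)\in\Gamma_i$, and consider the two terms with index $j$.

- For $j=i$, their maximum is $g(t)$.
- For $j<i$, they are nonpositive by (15).
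- For $j=i+1$, they are at most $g_{i+1}\le g(t)$, again by (15).
- For $j\ge i+2$, we have $T_j\ge t_j-1$ on $\Gamma_i$, so they are at most $g_j+\sigma_j\le g_{j-1}\le g(t)$.

*The quasidistance.* An *itinerary* is a finite succession of walks and rides. A *walk* joins any two points, and its price is their distance. A *ride* goes from $\Gamma(t)$ to $\Gamma(s)$ with $s\ge t$, and its price is $s-t$. Let $q(y,x)$ be the infimum of the prices of itineraries from $x$ to $y$. The triangle inequality holds, and
$$|y_3-x_3|\le q(y,x)\le\|y-x\|.$$

Consider an itinerary of price less than $\delta_{j+1}$ that starts at $\Gamma(t)\in\Gamma_j$. It has the following property:

$(*)$ Every endpoint $\Gamma(s)$ of a ride, reached after spending $c$, satisfies $s\le t+c<t_{j+2}$. The indices of the arcs containing these endpoints never decrease and are at least $j$.

This follows by induction along the itinerary. Its walks are too short to lead from $\Gamma_j$ or $\Gamma_{j+1}$ to another arc, and within an arc (14) applies.

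Now let $x\notin\Sigma$, and consider a sufficiently cheap itinerary with both ends near $x$. If $x$ is outside the closure of the image of $\Gamma$, the itinerary contains no ride. Otherwise $x\in\overline{\Gamma_j}$ for some $j$. The first ride, if there is one, then starts in $\Gamma_j$, and the last ride ends there. By $(*)$, all rides stay in $\Gamma_j$. In both cases the Euclidean length of the itinerary is at most $\sqrt2$ times its price.

It follows that $q\ge d/\sqrt2$ near $x$, and that $q(y,x)=q(x,y)=0$ forces $y=x$. Distinct points of $\Sigma$ have different third coordinates. Hence $q$ is a quasidistance and $Z(q)\subset\Sigma$.

*The iterates.* Let $\Gamma(t)\in\Gamma_j$, and take an itinerary from $\Gamma(t)$ to $y$ of price $c<\delta_{j+1}$. Let $\Gamma_i$ contain the end of its last ride, with $i=j$ if there is no ride. By $(*)$, we have $T_i(y)\le t+c$ and $t_i\le t+c<t_{i+2}$. Therefore
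$$f(y)\ge\max\{L_i(t+c),L_{i+1}(t+c)\}=g(t+c).$$
If instead $q(y,\Gamma(t))\ge\delta_{j+1}$, then $q^2(y,\Gamma(t))\ge g_j\ge g(t)$. So for every $y$,
$$f(y)+q^2(y,\Gamma(t))\ge\min_{s\ge t}\{g(s)+(s-t)^2\}.$$
Equality holds at $y=\Gamma(s)$ for the minimizing $s$.

Starting from $s_0=0$, we thus obtain exact iterates $x^k=\Gamma(s_k)$ with $2(s_k-s_{k+1})\in\partial g(s_{k+1})$. The slopes of $g$ are bounded away from zero on bounded intervals and tend to zero at infinity. Hence $s_k\to\infty$ and $s_{k+1}-s_k\to0$. Since $r_j\to0$, the accumulation points are exactly the points of $\Sigma$. □

**Example 3.** Rule I cannot be added to Theorem 2. Take $M=\mathbb R^2$, $q=d$, $m=1$, $\lambda_k=1$ and $r_k=1+1/(k+1)$. Choose $\chi:\mathbb R_+\to[0,1]$ that vanishes on $[0,1]$, is continuous and positive on $(1,\infty)$, and equals $1$ on $[3,\infty)$. Require also that $\chi(r_k)\le1/(k+1)$ and that $\chi$ has mean at least $1/2$ on each $[r_{k+1},r_k]$. Then
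$$F(x)=\int_0^{\|x\|}\chi(r)\,dr$$
is nonnegative, Lipschitz, coercive and quasiconvex.

Let $x^k$ have radius $r_k$ and polar angle $\sum_{j=1}^k1/j$. No iterate is critical, and
$$\frac1{2(k+1)}\le q_k\le\frac2{k+1},\qquad F(x^k)-F(x^{k+1})\ge\frac1{4(k+1)^2}.$$
So (6) and (7) hold with $e^{k+1}=\nabla F(x^{k+1})+2(x^{k+1}-x^k)$, $\bar c=16$, $\eta=4$ and $b_k=0$. All hypotheses of [13, Theorem 1] are satisfied, yet every point of the unit circle is an accumulation point.

## 7. Application to consumer demand

In the model of [13, Section 7], an agent improves several utilities $U_1,\dots,U_m$ and pays for each change of consumption. Take $M=\mathbb R^n_{++}$ with the metric $\operatorname{diag}(x_i^{-2})$, and suppose that $F=-U$ satisfies (H2). If increases of consumption are costly and reductions are free, a natural cost is
$$q(y,x)=\sum_{i=1}^nc_i\Big(\ln\frac{y_i}{x_i}\Big)^+,\qquad c_i>0.$$
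It violates (1). In logarithmic coordinates it is an asymmetric norm on Euclidean space, so $Z(q)=\emptyset$. By Theorem 2, every bounded sequence of choices made by Rule M converges to one Pareto-Clarke critical bundle. The total adjustment, including the free reductions, is finite. With two goods, convergence holds for every quasidistance satisfying (H1).

## 8. Conclusions

- The lower bound in (1) is not needed for the criticality of accumulation points.
- For locally Lipschitz quasiconvex objectives, the bound $q\le\beta d$ alone guarantees convergence of bounded runs of Rule M on all complete $n$-dimensional manifolds exactly when $n\le2$. In higher dimensions a singular set of zero length is harmless, while one contained in a segment can prevent convergence.
- We have not obtained convergence rates. We also leave open whether $q(x,y)+q(y,x)\ge\alpha d(x,y)$, which controls only round trips with two steps, suffices for convergence when $n\ge3$.
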